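# Perfect Support Recovery at Bounded SNR: The Role of the Noise Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract—** At linear sparsity, Gaussian noise rules out perfect support recovery unless the per-sample signal-to-noise ratio (SNR) grows with the dimension. This paper determines which other noise distributions do the same. The sampling matrix is i.i.d. Gaussian, and the noise and the non-zero amplitudes are i.i.d. with known laws that have finite third moments. For amplitudes in a finite alphabet, perfect recovery is possible at fixed SNR and some finite sampling rate if and only if the noise satisfies a Hellinger condition, which says roughly that its Fisher information diverges at least logarithmically. The exact sampling threshold is found for every such noise law when the smallest amplitude equals the smallest gap in the alphabet (with zero included). Triangular noise is a borderline case. For a two-valued signal with $k=\Omega n$ non-zero entries and $\mathrm{SNR}\le\sqrt\Omega$, the threshold is $48k/\mathrm{SNR}$ samples, and the transition has infinite order. For amplitudes of infinite entropy and noise of finite differential entropy, perfect recovery is impossible at every finite sampling rate.

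## I. INTRODUCTION

In support recovery, one must locate the $k$ non-zero entries of a signal $x\in\mathbb R^n$ from samples
$$y_i=\langle\phi_i,x\rangle+w_i,\qquad i=1,\dots,m. \tag{1}$$
Reeves and Gastpar [1] studied the regime in which $k$ and $m$ are proportional to $n$. They proved that a bounded SNR permits recovery of a fraction of the support, but never all of it. They also interpreted this for quantized samples: perfect recovery should take an unbounded number of bits per sample.

Their proof assumes Gaussian noise, whereas the error of a dithered quantizer is uniform. This suggests a question. *For which noise distributions is perfect support recovery possible at bounded SNR, and how many samples does it take?* In the model of Section II, we obtain the following answers.

- **One number decides feasibility:** For amplitudes in a finite alphabet, some finite sampling rate suffices if and only if a constant $\lambda$, which depends only on the noise, is positive. Infinite Fisher information is necessary for this but not sufficient. Theorem 1 gives the exact threshold for alphabets such as $\{a\}$ and $\{-a,a\}$, with no smoothness assumption on the noise.
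- **Continuous amplitudes remain hard:** Theorem 2 shows that a positive fraction of errors is unavoidable when the amplitudes have infinite entropy and the noise has finite differential entropy.
- **The borderline case has a transition of infinite order:** Theorem 3 gives the threshold in closed form for two-valued signals in triangular noise with $\mathrm{SNR}\le\sqrt{k/n}$. At a fraction $\epsilon$ below the threshold, the optimal fraction of errors is $\epsilon^{(1+o(1))/(2\epsilon)}$, which is positive but smaller than every power of $\epsilon$.

Section II sets out the model and earlier work. Section III states and discusses the results, and Section IV contains the proofs.

## II. PROBLEM FORMULATION AND RELATED WORK

Fix a sparsity $\Omega\in(0,1)$ and a sampling rate $\rho>0$, and let $k=\lfloor\Omega n\rfloor$ and $m=\lfloor\rho n\rfloor$. The support $K$ is uniform among sets of size $k$. The entries of $x$ on $K$ are i.i.d. copies of a non-zero random variable $A$. We observe $y=\Phi x+w$, where $\Phi$ has i.i.d. $\mathcal N(0,1/n)$ entries and the entries of $w$ are i.i.d. copies of $W$. The variables $x,\Phi,w$ are independent.

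Throughout, the laws of $A$ and $W$ do not depend on $n$ and have finite third moments. The noise need not have a density. The per-sample SNR is
$$\mathrm{SNR}=\Omega\,\mathbb E[A^2]/\operatorname{Var}(W).$$
Estimators know $\Phi$, $k$ and both laws. Logarithms are natural.

### A. Related Work

For Gaussian noise, conditions for perfect recovery appear in [1]–[3], and the tradeoff between sampling rate and distortion is developed in [1], [4]. Scarlett and Cevher [5] give bounds for general observation channels, which are sharp in several problems with sublinear sparsity. Mazumdar and Sangwan [6] bound the number of generalized linear measurements needed for sparse binary vectors.

The closest work is that of Barbier, Krzakala, Macris, Miolane and Zdeborová [7], who prove the replica formula for the mutual information of generalized linear models. Their formula locates *almost* exact recovery, in which $o(n)$ errors are allowed. It confirms, for example, the transition of the binary perceptron predicted in [8]. They also observe that a fixed point with zero error exists exactly when the Fisher information of the channel is infinite.

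We use their formula as a tool. The rate $\rho_0$ below is the threshold it gives, and Theorem 2 is a short deduction from it. A limit of normalized mutual information does not distinguish $o(n)$ errors from none, and Section III-C shows that the two thresholds can be $0$ and $\infty$. The main contributions here are the criterion $\lambda>0$, the matching conditions for perfect recovery, and Theorem 3.

Several ideas come from other problems. Uniform noise is known to behave differently from Gaussian noise in signal detection [9]. A density with linear edges gains a logarithmic factor in location estimation [10]. Passing from almost exact to exact recovery by testing local changes is standard in community detection [11]. A recovery transition of infinite order, with a different decay law, was found for planted matchings [12], [13].

### B. Perfect and Partial Support Recovery

As in [1], estimates have size $k$, and their distortion is $d(K,\hat K)=k-|K\cap\hat K|$. Minimizing over estimators, define
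$$P_e=\min \mathbb P\{\hat K\ne K\},\qquad \alpha_n=\min\tfrac1k\,\mathbb E\,d(K,\hat K).$$
Note that $\alpha_n\le P_e$. We say that perfect recovery is possible if $P_e\to0$ as $n\to\infty$. Unlike [1], we do not require exponential decay. The threshold of interest is
$$\rho^*=\inf\{\rho>0:P_e\to0\}\in[0,\infty].$$

### C. Posterior Sampling

Our sufficient conditions use the support of a draw $x'$ from the posterior of $x$ given $(y,\Phi)$. Given the data, $x$ and $x'$ are independent and have the same law. We make no claim of computational efficiency.

## III. RESULTS

### A. Definitions

Let $B\sim\mathrm{Bernoulli}(\Omega)$ and $Z\sim\mathcal N(0,1)$, with $A,B,W,Z$ independent. Put $X=BA$ and $Y_s=\sqrt s\,X+Z$. We write $h_b$ for binary entropy and $h$ for differential entropy. By convention, $h(W)=-\infty$ if $W$ has no density, and $H(A)=\infty$ if $A$ is not discrete.

Let $f$ be the density of the absolutely continuous part of the law of $W$. For $t>0$, define
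$$J(t)=h(W+\sqrt t Z)-h(W),\qquad \eta(t)=1-\mathbb E\int\sqrt{f(v)\,f(v+\sqrt tZ)}\,dv,$$
and set $J(0)=0$. Thus $\eta(t)$ is the mean squared Hellinger distance between the noise and a random shift of it. The key constant is
$$\lambda=\liminf_{t\downarrow0}\frac{\eta(t)}{t\log(1/t)}\in[0,\infty]. \tag{2}$$
For smooth noise, $8\eta(t)/t$ tends to the Fisher information. The condition $\lambda>0$ asks that this quantity diverge at least logarithmically.

When $A$ has finite support $\mathcal A$, let $x_{\min}=\min_{a\in\mathcal A}|a|$, and let $\delta\le x_{\min}$ be the smallest gap between points of $\mathcal A\cup\{0\}$. Define
$$G(t)=\inf_{s\ge0}\Big\{H(X|Y_s)+\frac{st}2\Big\},\qquad \rho_0=\sup_{t>0}\frac{G(t)}{J(t)}. \tag{3}$$
We use the conventions $1/0=\infty$ and $1/\infty=0$.

### B. Sampling Rate for Perfect Recovery

**Theorem 1 (Finite Alphabets).** *Suppose that $A$ takes finitely many values.*

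*(a) If $\rho>\rho_0$, then $\alpha_n\to0$. If also $\rho>1/(\lambda\delta^2)$, then $P_e\to0$.*

*(b) If $\rho<\rho_0$, then $\liminf_n\alpha_n>0$.*

*(c) If $\rho<1/(\lambda x_{\min}^2)$, then $\limsup_n P_e>0$.*

*Consequently, if $\delta=x_{\min}$ or $\lambda\in\{0,\infty\}$, then*
$$\rho^*=\max\Big\{\rho_0,\ \frac1{\lambda\delta^2}\Big\}. \tag{4}$$

**Corollary 1.** *For every finite alphabet, $\rho^*<\infty$ if and only if $\lambda>0$. If $\lambda>0$, then the threshold for the noise $\sigma W$ tends to zero as $\sigma\downarrow0$. In particular, it is less than one for all sufficiently small fixed $\sigma>0$.*

The normalization in (2) has a simple explanation. There are about $e^{nt\log(1/t)}$ ways to alter $tn$ entries, and each alteration is rejected with an error exponent of at least $m\,\eta(t\delta^2)$. Part (c) shows that this comparison is tight when $\delta=x_{\min}$, however irregular the noise is.

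**Theorem 2 (Continuous Amplitudes).** *If $H(A)=\infty$ and $h(W)>-\infty$, then $\liminf_n\alpha_n>0$ for every $\rho<\infty$.*

Theorem 2 covers every bounded noise density. It applies to the Gaussian signal class of [1]. It also applies to the worst case over their bounded class, by taking $A$ uniform on $[x_{\min},2x_{\min}]$.

**Theorem 3 (Triangular Noise).** *Let $f(v)=(b-|v|)_+/b^2$. Then $\lambda=1/(8b^2)$, and $\rho^*=\rho_0$ for every finite alphabet.*

*Suppose further that $A$ is constant and $\mathrm{SNR}\le\sqrt\Omega$. Then*
$$\rho^*=\frac{48\,\Omega}{\mathrm{SNR}}. \tag{5}$$
*At $\rho=(1-\epsilon)\rho^*$, both $\liminf_n\alpha_n$ and $\limsup_n\alpha_n$ have the form*
$$\exp\Big(-(1+o(1))\frac{\log(1/\epsilon)}{2\epsilon}\Big)\qquad\text{as }\epsilon\downarrow0. \tag{6}$$

### C. Illustration of Results

*1) Regular noise.* If $W$ has finite Fisher information $I_F$, then $\|\sqrt{f(\cdot+u)}-\sqrt f\|_2^2\le I_Fu^2/4$. Hence $\eta(t)\le I_Ft/8$ and $\lambda=0$. This includes Gaussian noise, Laplace noise, and any noise with an independent Gaussian component.

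*2) Quantization noise.* The error of a subtractively dithered uniform quantizer with step $q$ is uniform and independent of the input [14]. Suppose that each sample passes through several such quantizers with independent dithers, and that only the last output is kept. For a finite alphabet we obtain the following.

| Quantizers | Noise density | $\eta(t)$ as $t\downarrow0$ | $\lambda$ | $\rho^*$ |
|---|---|---|---|---|
| one | uniform | $\sim\sqrt{2t/\pi}/q$ | $\infty$ | $\rho_0<\infty$ |
| two | triangular | $\sim t\log(1/t)/(8q^2)$ | $1/(8q^2)$ | $\rho_0<\infty$ |
| three | piecewise quadratic | $O(t)$ | $0$ | $\infty$ |

In the first row, $\eta(t)=\mathbb E\min\{1,\sqrt t|Z|/q\}$. In the last, $f'^2/f$ is bounded on the support, so $I_F<\infty$. Thus perfect recovery survives two quantizations but not three.

The quantizer index has bounded variance, and hence bounded entropy. For finite alphabets, a bounded rate per sample therefore suffices for perfect recovery. For continuous amplitudes, Theorem 2 shows that no fixed step size suffices.

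*3) Low SNR.* Take $\Omega=10^{-4}$, constant amplitudes, and triangular noise at an SNR of $-20$ dB. Then (5) gives $\rho^*=0.48$. With Gaussian noise, $\rho^*=\infty$ at every finite SNR.

*4) The second term in (4) is needed.* Let $W$ have the law $\sum_{i\ge1}p_i\mathcal N(0,r_i^2)$. Here $r_1=1$, $p_2=1/4$, and
$$r_i=e^{-1/p_i},\qquad p_{i+1}=\exp(-r_i^{-4})\qquad(i\ge2),$$
with $p_1$ taking the remaining mass. Then $h(W)\le H(p)+\sum_ip_i\log(\sqrt{2\pi e}\,r_i)=-\infty$, so $\rho_0=0$.

At $t=p_{i+1}$, convexity of the squared Hellinger distance gives $\eta(t)\le t(r_i^{-2}+2)$, whereas $\log(1/t)=r_i^{-4}$. Hence $\lambda=0$. This noise has infinite Fisher information, and the distortion vanishes at every positive sampling rate. Nevertheless $\rho^*=\infty$.

## IV. ANALYSIS

The letters $c,C$ denote positive constants that do not depend on $n$, $s$ or $t$.

### A. Preliminary Lemmas

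Write $\operatorname{Aff}(P,Q)=\int\sqrt{dP\,dQ}$ for the Hellinger affinity, and let $g=\sqrt f$.

**Lemma 1.**

*(i) On $(0,\infty)$, $\eta$ is positive and non-decreasing, and $\eta(t)/t$ is non-increasing. If $\lambda<\infty$, then $W$ has a density.*

*(ii) The laws of $(\phi_i,y_i)$ under two fixed signals $z\ne z'$ have affinity $1-\eta(\|z-z'\|^2/n)$.*

*(iii) Consider a channel $U\to V$ with transition laws $P_u$, and let $U'$ be an independent copy of $U$. Then $I(U;V)\ge1-\mathbb E\operatorname{Aff}(P_U,P_{U'})$. In particular, $J(t)\ge\eta(2t)$.*

*Proof.* By Plancherel's theorem, $1-\eta(t)=\int|\hat g(\xi)|^2e^{-t\xi^2/2}d\xi$. So $\eta$ is positive, non-decreasing and concave, and $\eta\ge1-\int f$. This gives (i).

Let the singular part $\mu_s$ of the noise be carried by a Lebesgue null set $D$. By Fubini's theorem, $\mu_s(D+u)=0$ for almost every $u$. Hence the affinity between the noise and its shift by $u$ is $\int g(v)g(v+u)dv$ for almost every $u$. Averaging over $u=\langle\phi_i,z-z'\rangle$ gives (ii).

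For (iii), we may assume $I(U;V)<\infty$. Let $p_u$ be the density of $P_u$ with respect to the output law. Since $D(P\|Q)\ge\int(\sqrt{dP}-\sqrt{dQ})^2$,
$$I(U;V)\ge\mathbb E\|\sqrt{p_U}-1\|^2\ge\mathbb E\|\sqrt{p_U}-\mathbb E\sqrt{p_U}\|^2=\tfrac12\mathbb E\|\sqrt{p_U}-\sqrt{p_{U'}}\|^2 .$$
The right side is $1-\mathbb E\operatorname{Aff}(P_U,P_{U'})$. For the last claim, take $U=\sqrt tZ$ and $V=U+W$. ∎

**Lemma 2.** *For a finite alphabet, let $p$ be the law of $X$. Then*
$$H(X|Y_s)\le\sum_{u\ne v}\sqrt{p(u)p(v)}\,e^{-s(u-v)^2/8}. \tag{7}$$
*Moreover, with $L=\log(1/t)$,*
$$G(t)=\frac{4t}{\delta^2}\Big(L-\tfrac12\log L+O(1)\Big)\qquad\text{as }t\downarrow0. \tag{8}$$

*Proof.* For $u\ne v$, put $\nu=s(u-v)^2$. Given $X=u$, the log-likelihood ratio $\Lambda$ of $v$ against $u$ has law $\mathcal N(-\nu/2,\nu)$. Let
$$H_{uv}=p(u)\,\mathbb E\log\Big(1+\frac{p(v)}{p(u)}e^\Lambda\Big)=\frac{p(u)\,e^{-\nu/8}}{\sqrt{2\pi\nu}}\int e^{-r^2/(2\nu)}e^{-r/2}\log\Big(1+\frac{p(v)}{p(u)}e^r\Big)dr .$$
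Bayes' rule gives $\max H_{uv}\le H(X|Y_s)\le\sum H_{uv}$. The inequality $\log(1+z)\le\sqrt z$ now gives (7).

The last integral has a finite positive limit as $\nu\to\infty$. Therefore, with $z=s\delta^2/8$,
$$c(1+z)^{-1/2}e^{-z}\le H(X|Y_s)\le C(1+z)^{-1/2}e^{-z}.$$
The objective in (3) is $H(X|Y_s)+4tz/\delta^2$. Evaluating it at $z_0=L-\frac12\log L$ gives the upper bound in (8). For $z\ge z_0$, the objective is at least $4tz_0/\delta^2$. For $z=z_0-r$ with $r>0$, it is at least $4tz_0/\delta^2+t(ce^r-4r/\delta^2)$, and the last bracket is bounded below. ∎

Define
$$\Psi(t)=\sup_{s\ge0}\{I(X;Y_s)-st/2\},\qquad\Psi_1(t)=\sup_{s\ge0}\{I(X;Y_s|B)-st/2\}.$$
These functions are lower semicontinuous and vanish for $t\ge\mathbb EX^2$. They satisfy $\Psi(0)=H(X)$ and $\Psi_1(0)=\Omega H(A)$. For a finite alphabet, $G=H(X)-\Psi$.

We use the following case of [7, Theorem 1], written in terms of mutual information.

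> Let $x$ have i.i.d. entries with any non-degenerate law having a finite third moment, and define $\Psi$ from that law. Let the noise be i.i.d. with the law of $W_\Delta=W+\sqrt\Delta Z$, where $\Delta>0$ and $\mathbb E|W|^3<\infty$. If $\Phi$ has i.i.d. $\mathcal N(0,1/n)$ entries and $m/n\to\rho$, then
> $$\tfrac1nI(x;y|\Phi)\to\inf_{t\ge0}\big\{\Psi(t)+\rho\,[h(W_{\Delta+t})-h(W_\Delta)]\big\}. \tag{9}$$

**Lemma 3.** *In the model of Section II, if $h(W)>-\infty$, then*
$$\tfrac1nI(x;y|\Phi)\to\min_{t\ge0}\{\Psi(t)+\rho J(t)\},\qquad\tfrac1nI(x;y|\Phi,K)\to\min_{t\ge0}\{\Psi_1(t)+\rho J(t)\}. \tag{10}$$
*For a finite alphabet, whether or not $h(W)$ is finite,*
$$\tfrac1nH(x|y,\Phi)\to\mathcal E(\rho):=\sup_{t\ge0}\{G(t)-\rho J(t)\}. \tag{11}$$

*Proof.* Let $y_\Delta=y+\sqrt\Delta\,\zeta$, where $\zeta\sim\mathcal N(0,I_m)$ is independent of everything else. For square-integrable vectors $U,V$ independent of $\zeta$,
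$$|h(U+\sqrt\Delta\zeta)-h(V+\sqrt\Delta\zeta)|\le\sqrt{(m/\Delta)\,\mathbb E\|U-V\|^2}. \tag{12}$$
Indeed, along the segment from $U$ to $V$, the derivative of the entropy is minus the expected inner product of the score with $V-U$. The score has second moment at most $m/\Delta$.

We can couple $x$ to a vector $\tilde x$ of i.i.d. copies of $X$ so that $\mathbb E\|x-\tilde x\|^2=O(\sqrt n)$. By (12), applied conditionally on $\Phi$, the limit (9) then holds for $I(x;y_\Delta|\Phi)$ in our model.

Given $K$, the model has $k$ columns with entries of variance $1/k$, and i.i.d. signal entries distributed as $\sqrt{k/n}\,A$. By (12), we may replace $\sqrt{k/n}$ by $\sqrt\Omega$. Apply (9) at rate $\rho/\Omega$, multiply by $\Omega$, and rescale $s$. This gives the same limit for $\frac1nI(x;y_\Delta|\Phi,K)$, with $\Psi_1$ in place of $\Psi$. If $A$ is constant, both sides are zero.

It remains to remove $\Delta$. Recall that $h(W_\Delta)$ is concave in $\Delta$ and decreases to $h(W)$ as $\Delta\downarrow0$ [15]. Suppose that $h(W)>-\infty$. Data processing and $h(y|\Phi)\le h(y_\Delta|\Phi)$ give
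$$0\le I(x;y|\Phi)-I(x;y_\Delta|\Phi)\le mJ(\Delta),$$
and the same holds given $K$. By concavity, the bracket in (9) is within $J(\Delta)$ of $J(t)$. Letting $\Delta\downarrow0$ proves (10). For a finite alphabet, $H(x)/n\to H(X)$, so (11) follows.

If $h(W)=-\infty$, the bracket in (9) tends to infinity as $\Delta\downarrow0$, uniformly on $t\ge t_0$ for each $t_0>0$. Thus $\liminf\frac1nI(x;y|\Phi)\ge\Psi(t_0)$. Letting $t_0\downarrow0$ shows that both sides of (11) are zero. ∎

**Lemma 4.** *We always have*
$$H(K|y,\Phi)\le n\,h_b(2k\alpha_n/n). \tag{13}$$
*For a finite alphabet and $0<\rho'<\rho$,*
$$2\Omega\delta^2\limsup_n\alpha_n\le\limsup_n\tfrac1n\mathbb E\|x-x'\|^2\le\frac{C\,\mathcal E(\rho')}{\rho-\rho'}, \tag{14}$$
*where $C$ depends only on the alphabet and the noise.*

*Proof.* For (13), apply Fano's inequality to each indicator $1\{j\in K\}$ and use the concavity of $h_b$. The first inequality in (14) follows by estimating $K$ with the support of $x'$.

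Let $D_i$ be the value of $\frac1n\mathbb E\|x-x'\|^2$ when only $i$ samples are used. It is twice the normalized minimum mean squared error, so it is non-increasing in $i$. Since $\|x-x'\|^2/n$ is bounded, Lemma 1(i) gives $\eta(t)\ge ct$ on its range.

Apply Lemma 1(ii) and (iii) conditionally on the first $i$ samples and rows. They show that sample $i+1$ lowers the conditional entropy of $x$ by at least $cD_i$. Summing over $m'\le i<m$, where $m'=\lfloor\rho'n\rfloor$, gives
$$c\,(m-m')D_m\le H(x|y_1,\dots,y_{m'},\Phi).$$
Now use (11). ∎

### B. Proof of Theorem 1(a)

Choose $\rho'\in(\rho_0,\rho)$. Then $\mathcal E(\rho')=0$. By (14), $\alpha_n\to0$, and the Hamming distance between $x$ and $x'$ is $o(n)$ in probability.

Now assume also that $\rho\lambda\delta^2>1$. Let $\pi$ be the prior on signals. The posterior probability of a signal $z\ne x$ is at most one, and at most its posterior odds against $x$. It is therefore at most the square root of those odds. If $z$ differs from $x$ in $\ell$ places, Lemma 1 gives
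$$\mathbb P\{x'=z\mid x\}\le\sqrt{\pi(z)/\pi(x)}\,\big(1-\eta(\|x-z\|^2/n)\big)^m\le C^\ell e^{-m\eta(\ell\delta^2/n)} .$$
There are at most $(en|\mathcal A|/\ell)^\ell$ such signals.

By (2), there are $\gamma,\kappa>0$ such that, for large $n$,
$$m\,\eta(\ell\delta^2/n)\ge(1+2\gamma)\,\ell\log(n/\ell)\qquad\text{for }1\le\ell\le\kappa n.$$
Decrease $\kappa$ to absorb the constants. The probability that the Hamming distance lies in $[1,\kappa n]$ is then at most $\sum_{1\le\ell\le\kappa n}(\ell/n)^{\gamma\ell}$. Each term tends to zero and is at most $\kappa^{\gamma\ell}$, so the sum tends to zero. Hence $\mathbb P\{x'\ne x\}\to0$. ∎

### C. Proof of Theorem 1(c)

We first choose dimensions at which a second moment estimate is accurate. We then show that, with probability bounded away from zero, many support entries can each be deleted without lowering the likelihood. Finally, we show that an estimator rarely succeeds when this happens.

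Choose $a\in\mathcal A$ with $|a|=x_{\min}$, and $\theta\in(0,1)$ with $\rho\lambda a^2<\theta^2$. Since $\lambda<\infty$, the noise has density $f=g^2$.

*Step 1: Choice of dimension.* Put $N(t)=\eta(t)/t$. There are arbitrarily small $\tau$ with $\rho a^2N(\tau)\le\theta^2\log(1/\tau)$. Consider the powers of two $n$ in $[\tau^{-\theta},a^2/\tau]$, and write $t=a^2/n$.

There are at least $c\log(1/\tau)$ such $n$. The non-negative differences $N(t)-N(2t)$ telescope to at most $N(\tau)$. Hence one of them is at most a constant independent of $\tau$. Also $N(t)\le N(\tau)$, and $2\eta(t)-\eta(2t)=2t[N(t)-N(2t)]$. We obtain arbitrarily large $n$ with
$$m\,\eta(t)\le\theta\log n,\qquad m\,[2\eta(t)-\eta(2t)]\le C. \tag{15}$$
Restrict attention to these $n$, and put $\beta=(1-\eta(t))^m$. Since $1-\eta(2t)\le(1-\eta(t))^2+2\eta(t)-\eta(2t)$, (15) gives
$$\beta\ge n^{-\theta-o(1)},\qquad(1-\eta(2t))^m\le C\beta^2. \tag{16}$$

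*Step 2: Many entries can be deleted.* Condition on $x$, and let $S=\{j:x_j=a\}$. With probability tending to one, $|S|\ge cn$. For $j\in S$, the likelihood ratio of $x-ae_j$ against $x$ is
$$R_j=\prod_{i=1}^m\frac{f(w_i+a\Phi_{ij})}{f(w_i)} .$$
The shifts $a\Phi_{ij}$ are independent $\mathcal N(0,t)$ variables. Integrating over the noise gives, for $j\ne l$,
$$\mathbb E\sqrt{R_j}=\beta,\qquad\mathbb E\sqrt{R_jR_l}\le(1-\eta(2t))^m\le C\beta^2. \tag{17}$$

Tilt the probability measure by $\sqrt{R_j}/\beta$. The pairs $(v,u)=(w_i,a\Phi_{ij})$ are then i.i.d., with density proportional to $g(v)g(v+u)e^{-u^2/(2t)}$. This density is invariant under $(v,u)\mapsto(v+u,-u)$. So $\log R_j$ is a sum of independent symmetric variables.

Using $pq\log^2(p/q)\le(p-q)^2$, its variance is at most $8m\eta(t)/(1-\eta(t))\le9\log n$. Let $M=\exp(6\sqrt{\log n})$. By symmetry and Chebyshev's inequality, the event $1\le R_j\le M$ has tilted probability at least $1/4$.

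Return to the original measure, and define
$$T=\sum_{j\in S}\sqrt{R_j}\;1\{1\le R_j\le M\}.$$
We have shown that $\mathbb E[T|x]\ge|S|\beta/4$. By (17),
$$\mathbb E[T^2|x]\le|S|\beta\sqrt M+C|S|^2\beta^2 .$$
When $|S|\ge cn$, (16) shows that the first term is negligible. The Paley–Zygmund inequality gives constants $c_1,c_2>0$ such that
$$\mathbb P\{T\ge c_1n\beta\}\ge c_2 . \tag{18}$$

*Step 3: Consequence for an estimator.* Let $\pi_k$ be the signal prior with $k$ non-zero entries, and let $P_z$ be the law of the data under the signal $z$. If $z$ has $k-1$ non-zero entries and $z_j=0$, then
$$\pi_k(z+ae_j)\le\frac{k}{n-k+1}\,\pi_{k-1}(z).$$
Since $T\le\sum_{j\in S}R_j$, a change of measure gives, for any estimator,
$$\begin{aligned}\mathbb E\big[T\,1\{\hat K=K\}\big]&\le\sum_x\pi_k(x)\sum_{j:\,x_j=a}P_{x-ae_j}\{\hat K=\operatorname{supp}x\}\\&\le\frac{k}{n-k+1}\sum_z\pi_{k-1}(z)\sum_{j:\,z_j=0}P_z\{\hat K=\operatorname{supp}z\cup\{j\}\}\le\frac{k}{n-k+1}.\end{aligned}$$
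The last step holds because the events in the inner sum are disjoint.

The right side is bounded and $n\beta\to\infty$. Thus $\mathbb P\{\hat K=K,\ T\ge c_1n\beta\}\to0$, uniformly over estimators. By (18), $P_e\ge c_2-o(1)$ along the chosen dimensions. ∎

### D. Proofs of Theorem 1(b) and Theorem 2

In both cases $h(W)>-\infty$. For Theorem 1(b), this is because $\rho_0>0$. Let $t_1$ attain the second minimum in (10). Since $K$ is a function of $x$,
$$\iota:=\lim_n\tfrac1nI(K;y|\Phi)=\min_t\{\Psi(t)+\rho J(t)\}-\Psi_1(t_1)-\rho J(t_1).$$

Suppose first that $t_1>0$. Since $I(X;Y_s)\le\frac12\log(1+s\,\mathbb EX^2)$, the supremum defining $\Psi(t_1)$ is attained at some finite $s$. Hence
$$\iota\le\Psi(t_1)-\Psi_1(t_1)\le I(X;Y_s)-I(X;Y_s|B)=I(B;Y_s)<h_b(\Omega).$$
The last inequality is strict because $Y_s$ has an everywhere positive density under each value of $B$.

Suppose next that $t_1=0$. Then $\Psi_1(0)=\Omega H(A)$ is finite, so this case does not arise in Theorem 2. In Theorem 1(b), $\iota=h_b(\Omega)-\mathcal E(\rho)$, and $\mathcal E(\rho)>0$ because $\rho<\rho_0$.

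In all cases $\frac1nH(K|y,\Phi)\to h_b(\Omega)-\iota>0$, and (13) gives $\liminf_n\alpha_n>0$. ∎

### E. Proof of Corollary 1

If $\lambda=0$, Theorem 1(c) gives $\rho^*=\infty$. If $\lambda>0$, Lemmas 1 and 2 give
$$J(t)\ge ct\log(1/t),\qquad G(t)\le Ct\log(1/t)\qquad(0<t\le1/2).$$
Since $G\le H(X)$ and $J$ is non-decreasing, $\rho_0<\infty$. Theorem 1(a) then gives $\rho^*<\infty$.

For the noise $\sigma W$, the constant $\lambda$ becomes $\lambda/\sigma^2$ and $J(t)$ becomes $J(t/\sigma^2)$. For small $\sigma$, the ratio $G(t)/J(t/\sigma^2)$ is at most

- $C\sigma^2\log(1/\sigma)$ for $t\le\sigma^2/2$,
- $G(\sigma)/J(1/2)$ for $\sigma^2/2\le t\le\sigma$,
- $H(X)/J(1/\sigma)$ for $t\ge\sigma$.

All three bounds tend to zero with $\sigma$, and Theorem 1(a) completes the proof. ∎

### F. Proof of Theorem 3

Rescaling the signal and the noise together, we may take $b=1$. Then $\operatorname{Var}(W)=1/6$.

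*Step 1: The constant $\lambda$.* Let $0<u\le1/2$. Each linear piece of $f$ contributes
$$\int_0^{1-u}(\sqrt{v+u}-\sqrt v)^2dv=\tfrac14u^2\log(1/u)+O(u^2)$$
to $\|g(\cdot+u)-g\|_2^2$. This holds because the integrand lies between $u^2/(4(v+u))$ and $\min\{u,u^2/(4v)\}$. The remaining three intervals have length $u$ and contribute $O(u^2)$.

Average over $u=\sqrt t|Z|$, noting that $u>1/2$ has exponentially small probability. This gives $\eta(t)=\frac18t\log(1/t)+O(t)$, so $\lambda=1/8$.

*Step 2: Fisher information.* Let $f_t$ be the density of $W+\sqrt tZ$, and let $F(t)=\int f_t'^2/f_t$. De Bruijn's identity [15] gives $J(t)=\frac12\int_0^tF$. We claim that
$$\log\frac1{12t}<F(t)\le\log\frac1t+7\qquad(0<t\le1/12). \tag{19}$$
By symmetry, $F(t)$ is twice the integral over $v\le0$. Write $u=v+1$.

For the upper bound, first take $2\sqrt t\le u\le1$. There $|f_t'|\le1$ and $f_t\ge u-\sqrt t$, so this range contributes at most $\frac12\log(1/t)$. For $u\le2\sqrt t$, use $f_t'(v)=\mathbb E[Zf(v+\sqrt tZ)]/\sqrt t$. The Cauchy–Schwarz inequality gives
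$$f_t'(v)^2/f_t(v)\le\mathbb E[Z^2(u+\sqrt tZ)_+]/t.$$
This range contributes at most $\frac12\mathbb E[Z^2(2+Z)^2]=7/2$.

For the lower bound, let $Q$ be the Gaussian tail function, and put $r=\sqrt{t/(2\pi)}$ and $\ell=\log(1+1/r)$. For $0\le u\le1$,
$$f_t(v)\le u+r,\qquad f_t'(v)\ge1-Q(u/\sqrt t)-2Q((1-u)/\sqrt t).$$
Since $z^2\ge2z-1$,
$$F(t)\ge2\int_0^1\frac{1-2Q(u/\sqrt t)-4Q((1-u)/\sqrt t)}{u+r}\,du .$$
The first term integrates to $\ell$. The function $2Q(u/\sqrt t)$ is at most one and has integral at most $2r$. So the second term costs at most $\int_0^{2r}du/(u+r)=\log3$. The third is the product of an increasing and a decreasing function, so it costs at most $4r\ell$ by Chebyshev's integral inequality. Thus
$$F(t)\ge\log\frac{2\pi}{9t}-8r\ell.$$
The product $r\ell$ increases with $r$, and $r\le(24\pi)^{-1/2}$. Hence $8r\ell<2.1<\log(8\pi/3)$, which proves (19).

It follows that $J(t)=\frac t2(L+O(1))$, where $L=\log(1/t)$. By (8), $G(t)/J(t)\to8/\delta^2=1/(\lambda\delta^2)$ as $t\downarrow0$. So $\rho_0\ge1/(\lambda\delta^2)$, and parts (a) and (b) of Theorem 1 give $\rho^*=\rho_0$.

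*Step 3: The closed form.* Let $A=a$, so that $\delta=|a|$ and $\mathrm{SNR}=6\Omega a^2$. The hypothesis says that $\sqrt\Omega\le1/(6a^2)$. By (7),
$$H(X|Y_s)\le2\sqrt\Omega\,e^{-sa^2/8}\le e^{-sa^2/8}/(3a^2).$$
Choose $sa^2/8=\log_+(1/(12t))$ in (3). By (19) and the positivity of $F$, for all $t>0$,
$$G(t)\le\frac4{a^2}\int_0^t\log_+\frac1{12u}\,du<\frac8{a^2}J(t). \tag{20}$$
Hence $\rho^*=\rho_0=8/a^2=48\Omega/\mathrm{SNR}$.

*Step 4: The order of the transition.* Let $\rho=(1-\epsilon)\rho^*$ and $L_\epsilon=\log(1/\epsilon)/(2\epsilon)$. By (8) and (19), for small $t$,
$$G(t)-\rho J(t)=\frac{4t}{a^2}\Big(\epsilon L-\tfrac12\log L+O(1)\Big), \tag{21}$$
where the $O(1)$ term is bounded in magnitude by a constant $C_0$, uniformly in $\epsilon\in(0,1)$.

Fix $\gamma\in(0,1)$ and a large $L_0$ with $\frac12\log L_0>C_0+1$. The middle expression in (20) is continuous and is constant for $t\ge1/12$, while $J$ is continuous and increasing. So $G/J$ is bounded away from $\rho^*$ on $t\ge e^{-L_0}$. For small $\epsilon$, $G-\rho J$ is therefore negative on that range.

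The function $\epsilon L-\frac12\log L+C_0$ is convex in $L$. For small $\epsilon$ it is negative at $L_0$ and at $(1-\gamma)L_\epsilon$, and hence between them. Since $G$ is non-decreasing,
$$\mathcal E(\rho)\le G\big(e^{-(1-\gamma)L_\epsilon}\big)=e^{-(1-\gamma+o(1))L_\epsilon}.$$
At $L=(1+\gamma)L_\epsilon$, the bracket in (21) tends to $+\infty$. So $\mathcal E(\rho)\ge e^{-(1+\gamma)L_\epsilon}$ for small $\epsilon$. As $\gamma$ is arbitrary,
$$\mathcal E(\rho)=e^{-(1+o(1))L_\epsilon}.$$

Apply (14) with $\rho'=(1-(1+\gamma)\epsilon)\rho^*$, and then let $\gamma\downarrow0$. Since $\log(1/\epsilon)=o(L_\epsilon)$, this gives $\limsup_n\alpha_n\le e^{-(1+o(1))L_\epsilon}$.

Finally, $K$ determines $x$, so (11) and (13) give $h_b(2\Omega\liminf_n\alpha_n)\ge\mathcal E(\rho)$. The inequality $h_b(p)\le p\log(e/p)$ yields the matching lower bound. This proves (6). ∎

## REFERENCES

[1] G. Reeves and M. Gastpar, "Sampling bounds for sparse support recovery in the presence of noise," *Proc. IEEE Int. Symp. Inf. Theory*, 2008.

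[2] M. J. Wainwright, "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting," *IEEE Trans. Inf. Theory*, 2009.

[3] A. K. Fletcher, S. Rangan, and V. K. Goyal, "Necessary and sufficient conditions for sparsity pattern recovery," *IEEE Trans. Inf. Theory*, 2009.

[4] G. Reeves and M. Gastpar, "The sampling rate-distortion tradeoff for sparsity pattern recovery in compressed sensing," *IEEE Trans. Inf. Theory*, 2012.

[5] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," *IEEE Trans. Inf. Theory*, 2017; arXiv:1501.07440.

[6] A. Mazumdar and N. Sangwan, "Exact recovery of sparse binary vectors from generalized linear measurements," arXiv:2502.16008, 2025.

[7] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci.*, 2019; arXiv:1708.03395.

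[8] G. Györgyi, "First-order transition to perfect generalization in a neural network with binary synapses," *Phys. Rev. A*, 1990.

[9] N. Lev, R. Peled, and Y. Peres, "Separating signal from noise," arXiv:1312.6843, 2013.

[10] M. Woodroofe, "Maximum likelihood estimation of a translation parameter of a truncated distribution," *Ann. Math. Statist.*, 1972.

[11] E. Abbe, A. S. Bandeira, and G. Hall, "Exact recovery in the stochastic block model," *IEEE Trans. Inf. Theory*, 2016.

[12] G. Semerjian, G. Sicuro, and L. Zdeborová, "Recovery thresholds in the sparse planted matching problem," *Phys. Rev. E*, 2020.

[13] J. Ding, Y. Wu, J. Xu, and D. Yang, "The planted matching problem: Sharp threshold and infinite-order phase transition," *Probab. Theory Related Fields*, 2023.

[14] R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Trans. Inf. Theory*, 1993.

[15] A. R. Barron, "Entropy and the central limit theorem," *Ann. Probab.*, 1986.
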